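# Limits of Banded Approximation for Inverses of Banded Matrices in $\ell^p$ Norms with Applications to Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spectral norm, the inverse of a well-conditioned matrix that is banded with respect to a metric has exponentially accurate banded approximations. The error bound depends on neither the dimension nor the metric space. We show that, among the $\ell^p$ operator norms, a decaying bound with this independence exists only for $p=1,2,\infty$. For every other $p$ and every prescribed bandwidth, we construct a symmetric positive definite matrix on a graph whose inverse is at $\ell^p$ distance at least $1/2$ from all matrices of that bandwidth. The degrees of the graphs, and the $\ell^2$ and $\ell^p$ norms of the matrices and their inverses, are bounded independently of the bandwidth. Consequently, $\ell^p$ uniform Roe algebras need not be closed under inversion. For block matrices of order $n$, bandwidth one, and $\ell^p$ condition number $K$, we also determine the worst-case bandwidth needed for relative accuracy $\varepsilon$. Up to constants depending on $p$, it is $K\log(n^{\theta(p)}/\varepsilon)$, where $\theta(p)$ is the distance from $1/p$ to $\{0,\frac12,1\}$. This holds when $K$ and $1/\varepsilon$ are large enough, $K\le\sqrt n$, and $\varepsilon\ge1/n$.

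## 1. Introduction

We consider invertible matrices $A\in\mathbb R^{n\times n}$ with
$$A[I_i,I_j]=0\quad\text{whenever } d(i,j)>\overline\kappa,\tag{1.1}$$
where $(V,d)$ is a finite metric space and $\{I_i\}_{i\in V}$ is a partition of $\{1,\dots,n\}$ into nonempty blocks. Such a matrix is called *$\overline\kappa$-banded*. Writing $\|\cdot\|_p$ for the $\ell^p$ operator norm, we are interested in the best approximation error
$$e_p(A,\kappa):=\min\{\|A^{-1}-\widetilde A\|_p:\ \widetilde A\text{ is }\kappa\text{-banded}\}.$$

Shin, Tan, and Anitescu [1], refining [2, 3], proved that if the singular values of $A$ lie in $[a,b]$ with $0<a<b$, and $\kappa,\overline\kappa$ are positive integers, then
$$e_2(A,\kappa)\le\frac{4(b+a)^{3/2}}{ab(b-a)^{1/2}}\left(\frac{b-a}{b+a}\right)^{\lceil(\kappa/\overline\kappa-1)/2\rceil}.\tag{1.2}$$
This bound holds for every metric space and every dimension. They deduce exponential decay of the off-diagonal blocks of $A^{-1}$, and they propose extending banded approximation to suitable classes of Banach spaces.

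We determine how far this extension can go in the $\ell^p$ spaces. Suppose that $\|A\|_p\le b$ and $\|A^{-1}\|_p\le1/a$, and put $K:=b/a$. The off-diagonal decay persists for every $p$. For the approximation error, we prove
$$e_p(A,\kappa)\le\frac{24}{a}\,n^{\theta(p)}e^{-\kappa/(4K\overline\kappa)},\qquad\theta(p):=\min\left\{\frac1p,\ 1-\frac1p,\ \left|\frac12-\frac1p\right|\right\}.\tag{1.3}$$
The dimension drops out exactly when $p\in\{1,2,\infty\}$. Our main theorem shows that for all other $p$, no bound depending only on $p,a,b,\overline\kappa,\kappa$ tends to zero as $\kappa\to\infty$, however slowly. This remains so for sparse positive definite matrices with scalar blocks.

The closest earlier result is due to Špakula and Zhang [4]. On infinite spaces of bounded geometry, they show that bounded inverses of banded operators on $\ell^p$ are limits of banded operators if $p\in\{1,\infty\}$ or if the space has Property A, a weak form of amenability. For $p=2$, this conclusion is automatic. To our knowledge, it was not known whether it can fail in the remaining cases.

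Our proof starts from the fact that a positive definite operator can have an $\ell^p$ spectrum that winds around the origin. Polynomials cannot approximate $1/z$ on such a set. The main work is to build a graph on which arbitrary banded matrices are subject to the same obstruction as polynomials.

**Contributions.** First, we show that dimension-free banded approximation of inverses fails for $p\notin\{1,2,\infty\}$, so Property A cannot be dropped from the result of [4]. Second, we derive (1.3). Third, we show that, for block matrices and the parameter range in the abstract, the bandwidth given by (1.3) has the optimal order in the dimension, the condition number, and the accuracy simultaneously.

**Organization.** Section 2 proves the main theorem and compares it with earlier work. Section 3 proves (1.3). Section 4 proves the matching lower bound, and Section 5 concludes.

## 2. Main Results

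### 2.1. Notation and Standard Tools

Connected graphs carry the shortest-path metric. On a finite probability space, $\mathbb E$ denotes the mean, also regarded as the projection onto constants. There we put $\langle u,v\rangle:=\mathbb E[uv]$, and $\|\cdot\|_p$ refers to $L^p$. For the uniform measure, the $L^p$ and $\ell^p$ operator norms agree.

We use Riesz–Thorin interpolation, the identity $\|T^\top\|_{p'}=\|T\|_p$ for $1/p+1/p'=1$, and the following facts.

**(F1)** (Marcinkiewicz–Zygmund; see [14].) Every real matrix $T$ satisfies
$$\Big\|\Big(\sum_k|Tf_k|^2\Big)^{1/2}\Big\|_p\le\|T\|_p\Big\|\Big(\sum_k|f_k|^2\Big)^{1/2}\Big\|_p.$$
In particular, $T$ has the same norm on real and complex vectors.

**(F2)** (Rosenthal [8].) For $2\le r<\infty$ and independent mean-zero variables $\xi_i$, the norm $\|\sum_i\xi_i\|_r$ is at most a constant depending only on $r$ times
$$\max\Big\{\Big(\sum_i\|\xi_i\|_2^2\Big)^{1/2},\Big(\sum_i\|\xi_i\|_r^r\Big)^{1/r}\Big\}.$$

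**(F3)** (Friedman [9].) Fix $D\ge2$, and let $\Pi_1,\dots,\Pi_D$ be independent uniform $h\times h$ permutation matrices. With probability tending to one as $h\to\infty$,
$$\Big\|\frac1{2D}\sum_j(\Pi_j+\Pi_j^\top)-\mathbb E\Big\|_2\le2D^{-1/2}.$$

**(F4)** (Neumann series.) In any operator norm, if $\|A_0^{\pm1}\|\le C$ and $\|A-A_0\|\le1/(16C^2)$, then $\|A^{\pm1}\|\le2C$ and $\|A^{-1}-A_0^{-1}\|\le1/8$.

### 2.2. Main Theorem

**Theorem 2.1.** *Let $p\in(1,\infty)\setminus\{2\}$ and $\delta\in(0,1)$. There are constants $C_p$ and $\Delta=\Delta(p,\delta)$ with the following property. For every positive integer $\kappa$, there are a finite connected graph of maximum degree at most $\Delta$ and a symmetric $1$-banded matrix $A$, with one index per vertex, such that*
$$\|A-I\|_2\le\delta,\qquad\|A^{\pm1}\|_p\le C_p,\qquad e_p(A,\kappa)\ge\tfrac12.$$

These matrices are easy to invert in the spectral norm, since the Neumann series gives $e_2(A,\kappa)\le\delta^{\kappa+1}/(1-\delta)$.

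Because $A$ is symmetric, it suffices to treat $p>2$, which we assume until the theorem is proved. The proof uses three lemmas. The first gives an operator that is close to the identity in $L^2$, while every point of the unit circle is an approximate eigenvalue in $L^p$. It exploits the mechanism behind the elliptic $\ell^p$ spectra of regular trees [18].

**Lemma 2.2.** *There is an absolute constant $C_0\ge2$ such that, for every $\varepsilon>0$, there is an integer $\sigma=\sigma(p,\varepsilon)\ge1$ with the following property. For every $\beta>0$, there are a finite probability space $(\Omega,\mu)$ with positive rational weights and a rational $\mu$-reversible Markov matrix $T$ such that the restriction $G$ of $\sigma T$ to mean-zero functions satisfies:*

*(a) $\|G-I\|_2\le\varepsilon$ and $\|G^{\pm1}\|_p\le C_0$.*

*(b) For each $\zeta\in\mathbb C$ with $|\zeta|=1$, there is a mean-zero $v_\zeta$ with $\|v_\zeta\|_p=1$ and $\|Gv_\zeta-\zeta v_\zeta\|_p\le\beta$.*

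*Proof.* Let $\eta\in(0,1/2)$ be rational and sufficiently small in terms of $p$ and $\varepsilon$. Take $\Omega=\{0,\dots,L\}$ with $\mu(j)$ proportional to $\eta^j$, so that $\mu(0)\ge1/2$. Put $j^-:=\max(j-1,0)$ and $j^+:=\min(j+1,L)$. The Markov matrix
$$Qf(j):=\frac{f(j^-)+\eta f(j^+)}{1+\eta}$$
is $\mu$-reversible.

Let $r\in\{2,p\}$, let $\mathbb Ef=0$, and put $f_0:=f-f(0)$. Then $\|f_0\|_r\le3\|f\|_r$. Since $f_0(0)=0$,
$$\sum_j\mu(j)|f_0(j^-)|^r\le\eta\|f_0\|_r^r,\qquad\sum_j\mu(j)|f_0(j^+)|^r\le2\eta^{-1}\|f_0\|_r^r.$$
Thus $\|Qf_0\|_r\le(\eta^{1/r}+2\eta^{1-1/r})\|f_0\|_r\le3\eta^{1/r}\|f_0\|_r$. As $Qf=(I-\mathbb E)Qf_0$, we obtain
$$\|Qf\|_r\le18\eta^{1/r}\|f\|_r.\tag{2.1}$$

Choose an integer $\gamma$ with $1/72\le\gamma\eta^{1/p}\le1/36$, and set
$$k:=1000,\qquad\sigma:=(1+\gamma)^k,\qquad T:=\sigma^{-1}(I+\gamma Q)^k.$$
On mean-zero functions, (2.1) gives $\|\gamma Q\|_p\le1/2$ and $\|\gamma Q\|_2\le\eta^{1/2-1/p}$. This proves (a) for small $\eta$, with $C_0=2^k$. None of these choices depends on $L$.

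For (b), write $\zeta=e^{\mathrm i\phi}$ with $|\phi|\le\pi$, and put
$$\lambda:=(e^{\mathrm i\phi/k}-1)/\gamma,\qquad\rho:=\eta^{1/p}/2.$$
Then $(1+\gamma\lambda)^k=\zeta$ and $|\lambda|\le72\pi\eta^{1/p}/k\le\rho/2$. Since $p>2$, we may assume $\eta\le\rho^2/4$. Define
$$w(L):=1,\qquad w(j-1):=(1+\eta)\lambda w(j)-\eta w(j^+)\quad(j=L,\dots,1).$$
Because $(1+\eta)|\lambda|+\eta/\rho\le\rho$, downward induction gives $|w(j)|\le\rho^{L-j}$. The function $Qw-\lambda w$ vanishes away from $0$. Hence
$$\|Qw-\lambda w\|_p\le2\rho^{L-1},\qquad\|w\|_p\ge\mu(L)^{1/p}\ge\tfrac12(2\rho)^L.$$
The identity $(1-\lambda)\mathbb Ew=\mathbb E(Qw-\lambda w)$ gives $|\mathbb Ew|\le4\rho^{L-1}$.

Let $v_\zeta$ be the normalization of $w-\mathbb Ew$. These estimates show that $\|Qv_\zeta-\lambda v_\zeta\|_p\to0$ as $L\to\infty$, uniformly in $\zeta$. Factoring the difference of $k$th powers yields
$$\|Gv_\zeta-\zeta v_\zeta\|_p\le k2^k\gamma\|Qv_\zeta-\lambda v_\zeta\|_p,$$
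so (b) holds for large $L$. ∎

Next we pass to $m$ independent copies of $\Omega$. For a function $f$ on $\Omega$, let $f^{(i)}(\omega):=f(\omega_i)$ on $\Omega^m$. For a function $F$ on $\Omega^m$, define mean-zero functions $F_i$ on $\Omega$ by $F_i^{(i)}=\mathbb E[F\mid\omega_i]-\mathbb EF$. An operator $S$ on mean-zero functions lifts to
$$\widehat SF:=\sum_{i=1}^m(SF_i)^{(i)}.$$
The lift is linear and multiplicative in $S$, and $P:=\widehat I$ is an orthogonal projection. For a reversible Markov matrix $S$ and a positive integer $s$, put
$$S_s:=s^{-1}S+(1-s^{-1})\mathbb E.$$

**Lemma 2.3.** *The following hold uniformly in $(\Omega,\mu)$, $m$, and $S$.*

*(a) $\|\widehat S\|_2\le\|S\|_2$, and $\|\widehat S\|_r\le c_r\max(\|S\|_2,\|S\|_r)$ for $2\le r<\infty$.*

*(b) If $S$ is a reversible Markov matrix and $r\in\{2,p\}$, then $\|s(S_s^{\otimes m}-\mathbb E)-\widehat S\|_r\to0$ as $s\to\infty$.*

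*Proof.* Orthogonality gives $\sum_i\|F_i\|_2^2\le\|F\|_2^2$, and hence the first bound in (a). Also $\max_i\|F_i\|_\infty\le2\|F\|_\infty$. Interpolation yields $(\sum_i\|F_i\|_r^r)^{1/r}\le2\|F\|_r$, and (F2) completes (a). For $S=I$, this argument also applies to products of unequal probability spaces.

For (b), put $N_s:=s(I_s^{\otimes m}-\mathbb E)$. The operator in (b) equals $S^{\otimes m}(N_s-P)$, and $S^{\otimes m}$ is a contraction. The operator $N_s$ annihilates constants. It multiplies a product of $j\ge1$ mean-zero functions of distinct coordinates by $s^{1-j}$. Therefore $\|N_s-P\|_2\le1/s$.

Assign each coordinate independently and uniformly to one of $s$ classes $J_1,\dots,J_s$. Then $N_s$ is the average, over these assignments, of
$$\sum_{j=1}^s\big(\mathbb E[\,\cdot\mid\omega_{J_j}]-\mathbb E\big).$$
Each such operator is the projection $P$ for a product of $s$ spaces. Hence $\|N_s-P\|_{2p}\le2c_{2p}$ by (a). Interpolation between $2$ and $2p$ finishes the proof. ∎

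The third lemma, a standard configuration-model computation, replaces Markov matrices by permutations. Let $(Y,\nu)$ be a finite probability space with positive rational weights, and let $M_1,\dots,M_t$ be rational $\nu$-reversible Markov matrices. Let $n$ be a common multiple of the denominators of all the numbers $\nu(y)M_j(y,y')$. Fix a map $\omega:V=\{1,\dots,n\}\to Y$ that carries the uniform measure to $\nu$. Choose $\pi_1,\dots,\pi_t$ independently, with $\pi_j$ uniform among the permutations satisfying
$$\#\{x:\omega(x)=y,\ \omega(\pi_jx)=y'\}=n\,\nu(y)M_j(y,y')\quad\text{for all }y,y'.\tag{2.2}$$

**Lemma 2.4.** *Let $w=\pi_{j_l}^{\pm1}\cdots\pi_{j_1}^{\pm1}$ be a fixed reduced word, and let $x\in V$ be uniform and independent of the permutations. As $n\to\infty$,*
$$\Pr[\omega(x)=y,\ \omega(wx)=y']\to\nu(y)(M_{j_1}\cdots M_{j_l})(y,y').$$

*Proof.* Generate $\pi_j$ as follows. Split each fiber $\omega^{-1}(y)$ uniformly into cells $O_{yy'}$ of the sizes in (2.2). Independently, split each fiber $\omega^{-1}(y')$ into cells $O'_{yy'}$ of the same sizes. Match $O_{yy'}$ to $O'_{yy'}$ by a uniform bijection.

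Follow the path $x=x_0,x_1,\dots,x_l=wx$, revealing only the cell memberships and matches that it uses. Suppose $x_0,\dots,x_i$ are distinct. Since $w$ is reduced, the cell membership of $x_i$ needed for the next step has not been revealed. Nonempty cells have size proportional to $n$, and only boundedly many of their elements are known.

Thus the conditional law of $\omega(x_{i+1})$ is within $O(1/n)$ of $M_{j_{i+1}}(\omega(x_i),\cdot)$. For an inverse letter, this uses reversibility. Moreover, $x_{i+1}$ is a new point with probability $1-O(1/n)$. Induction proves the claim. ∎

*Proof of Theorem 2.1.* **Step 1: parameters independent of $\kappa$.** Put
$$C_1:=1+c_p(1+C_0),\qquad\varepsilon:=\min\{\delta/2,\ 1/(16C_1^2)\},$$
and take $\sigma$ from Lemma 2.2. Apply Lemma 2.3(b) to $T$ with parameter $s$ and to $I$ with parameter $\sigma s$. This gives an $s\ge2$ such that
$$\big\|\sigma s\,(T_s^{\otimes m}-I_{\sigma s}^{\otimes m})-(\widehat G-P)\big\|_r\le\varepsilon/2\qquad(r=2,p)\tag{2.3}$$
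for every $m$ and every $(\Omega,\mu,T)$ supplied by Lemma 2.2. Choose an integer $D\ge5$ with $8\sigma sD^{-1/p}\le\varepsilon/2$. These parameters depend only on $p$ and $\delta$. The parameters $\beta,m,n$ will be chosen in Step 4.

**Step 2: the matrix.** Use the permutation model with $Y=\Omega^m$ and the $D+2$ matrices
$$M_1=T_s^{\otimes m},\qquad M_2=I_{\sigma s}^{\otimes m},\qquad M_3=\dots=M_{D+2}=I.$$
Let $W_jF(x):=\frac12\big(F(\pi_jx)+F(\pi_j^{-1}x)\big)$, and define
$$B:=\frac1D\sum_{j=3}^{D+2}W_j,\qquad A:=I+\sigma s\,B(W_1-W_2)B.$$
Join distinct points of $V$ when a word of length at most three maps one to the other. This graph has degree at most $\Delta:=(2D+5)^3$, and $A$ is symmetric and $1$-banded.

Let $\mathbb E_\omega$ denote averaging over the fibers of $\omega$. The permutations $\pi_3,\dots,\pi_{D+2}$ are uniform on each fiber. By (F3) and interpolation with $\ell^\infty$, with probability tending to one,
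$$\|B-\mathbb E_\omega\|_r\le2D^{-1/r}\qquad(r=2,p).\tag{2.4}$$
Assume (2.4). Each fiber is then connected. Since all entries of $M_1$ are positive, the whole graph is connected.

Regard functions on $Y$ as functions on $V$. Extend $P$, $\widehat G$, $\widehat{G^{-1}}$, $M_1$, and $M_2$ to all functions on $V$ by composing with $\mathbb E_\omega$, which preserves their norms. The operator
$$A_0:=I-P+\widehat G\quad\text{has inverse}\quad A_0^{-1}=I-P+\widehat{G^{-1}}.$$
Lemmas 2.2(a) and 2.3(a) give $\|A_0^{\pm1}\|_p\le C_1$ and $\|A_0-I\|_2\le\varepsilon$.

By (2.2), $\mathbb E_\omega W_j\mathbb E_\omega=M_j$ for $j=1,2$. So (2.3) and (2.4) imply
$$\|A-A_0\|_r\le\varepsilon/2+4\sigma s\|B-\mathbb E_\omega\|_r\le\varepsilon\qquad(r=2,p).$$
With (F4), we conclude that
$$\|A-I\|_2\le\delta,\qquad\|A^{\pm1}\|_p\le2C_1=:C_p,\qquad\|A^{-1}-A_0^{-1}\|_p\le\tfrac18.\tag{2.5}$$

**Step 3: a separating functional.** Let $R:=3\kappa$, and let $Z$ be the set of $(R+2)$th roots of unity. For $\zeta\in Z$, choose $u_\zeta$ on $\Omega$ with $\|u_\zeta\|_{p'}=1=\langle u_\zeta,v_\zeta\rangle$. Define
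$$\varphi(S):=\frac1{|Z|}\sum_{\zeta\in Z}\zeta\langle u_\zeta,Sv_\zeta\rangle,\qquad h(y,y'):=\frac1{|Z|}\sum_{\zeta\in Z}\zeta u_\zeta(y)v_\zeta(y').$$
Put $\beta':=RC_0^R\beta$. Lemma 2.2 gives $\|G^jv_\zeta-\zeta^jv_\zeta\|_p\le\beta'$ for $-1\le j\le R$. Summing over the roots of unity, we get
$$|\varphi(G^{-1})-1|\le\beta',\qquad|\varphi(G^j)|\le\beta'\quad(0\le j\le R).\tag{2.6}$$

For an $n\times n$ matrix $M$, set
$$\Phi(M):=\frac1{m|Z|}\sum_{i=1}^m\sum_{\zeta\in Z}\zeta\langle u_\zeta^{(i)},Mv_\zeta^{(i)}\rangle=\frac1n\sum_{x,x'}M[x,x']H(x,x'),$$
where $H(x,x'):=\frac1m\sum_ih(\omega_i(x),\omega_i(x'))$. Then
$$|\Phi(M)|\le\|M\|_p,\qquad\Phi(A_0^{-1})=\varphi(G^{-1}).\tag{2.7}$$

**Step 4: the functional is small on the band.** Let $\mathcal W$ be the set of reduced words of length at most $R$, including the empty word. Its size depends only on $D$ and $\kappa$. Define
$$\Xi:=\sum_{w\in\mathcal W}\frac1n\sum_x|H(x,wx)|.$$
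Every point within distance $\kappa$ of $x$ has the form $wx$ with $w\in\mathcal W$, and the entries of a matrix are bounded by its norm. Hence every $\kappa$-banded $\widetilde A$, real or complex, satisfies
$$|\Phi(\widetilde A)|\le\Xi\,\|\widetilde A\|_p.\tag{2.8}$$

Fix $w\in\mathcal W$. Each $M_j$ is a tensor power. Thus, under the limiting law in Lemma 2.4, the $m$ pairs $(\omega_i(x),\omega_i(wx))$ are independent and identically distributed. Their transition matrix is a product of at most $R$ factors from $\{T_s,I_{\sigma s},I\}$. On mean-zero functions, this product equals $cG^j$ for some $0<c\le1$ and $0\le j\le R$.

Each term in the average defining $H(x,wx)$ therefore has limiting mean $c\,\varphi(G^j)$. Using (2.6) and the variance of an average, and taking expectations over the permutations, we obtain
$$\limsup_{n\to\infty}\mathbb E\,\Xi\le|\mathcal W|\big(\beta'+\|h\|_\infty m^{-1/2}\big).$$
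First choose $\beta$ so that $|\mathcal W|\beta'\le1/(100C_1)$. This fixes $\Omega$ and $h$. Then choose $m$ so that $|\mathcal W|\|h\|_\infty m^{-1/2}\le1/(100C_1)$. For large $n$, Markov's inequality gives $\Xi\le1/(24C_1)$ with probability at least $1/2$. Fix permutations satisfying both this bound and (2.4).

Suppose that a $\kappa$-banded $\widetilde A$ satisfies $\|A^{-1}-\widetilde A\|_p<1/2$. Then $\|\widetilde A\|_p\le3C_1$, and (2.8) gives $|\Phi(\widetilde A)|\le1/8$. However, (2.5)–(2.7) give $|\Phi(A^{-1})|\ge3/4$. By (2.7), $\|A^{-1}-\widetilde A\|_p\ge5/8$, a contradiction. ∎

The theorem has consequences for preconditioning and for infinite systems. A metric space $X$ has *bounded geometry* if balls of each fixed radius have uniformly bounded cardinality. Its *$\ell^p$ uniform Roe algebra* $B_u^p(X)$ is the norm closure of the bounded banded operators on $\ell^p(X)$.

**Corollary 2.5.** *Let $p\in(1,\infty)\setminus\{2\}$.*

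*(a) For every positive integer $\kappa$ and every $\rho\in(0,1)$, one of the matrices in Theorem 2.1 satisfies $\|I-MA\|_p>\rho$ for all $\kappa$-banded $M$.*

*(b) There are a space $X$ of bounded geometry and a symmetric banded operator, positive definite on $\ell^2(X)$ and invertible on $\ell^p(X)$, whose inverse is not in $B_u^p(X)$.*

*Proof.* For (a), choose $j$ with $C_p\rho^j<1/2$, and apply Theorem 2.1 with bandwidth $j(\kappa+1)$. The matrix $\sum_{i<j}(I-MA)^iM$ is $j(\kappa+1)$-banded and differs from $A^{-1}$ by $(I-MA)^jA^{-1}$. Hence $\|I-MA\|_p\le\rho$ is impossible.

For (b), fix $\delta=1/2$ and take the graphs and matrices $A_\kappa$ for $\kappa=1,2,\dots$. Join consecutive graphs by a single edge. The resulting graph $X$ has bounded degree and contains each finite graph isometrically. The operator $\bigoplus_\kappa A_\kappa$ is $1$-banded, positive definite on $\ell^2(X)$, and invertible on $\ell^p(X)$. Compression to the $\kappa$th graph shows that its inverse is at distance at least $1/2$ from every $\kappa$-banded operator. ∎

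### 2.3. Comparison with Existing Results

Corollary 2.5(b) shows that the inverse-closedness result [4, Corollary 6.5] fails without Property A for every exponent not already covered by [4] or by the Hilbert space argument.

Ozawa [5] proved that operators on $\ell^2$ of expanders can have uniformly decaying off-diagonal blocks without having banded approximations. Braga [6] showed that this occurs even with exponential decay. By (1.2), those operators cannot be inverses of banded matrices. In $\ell^p$, Theorem 2.1 and Lemma 3.2 below exhibit this behavior for inverses of sparse positive definite matrices.

Tessera [7] showed that a matrix bounded on $\ell^1$ and $\ell^\infty$ can be invertible on $\ell^2$ without its inverse being bounded on both. Our obstruction is different, since the inverse is bounded in the very norm used to measure the error.

Two devices in our construction are borrowed. Approximating a global averaging projection by a sparse matrix on an expander is standard in coarse geometry; see [11] for the $\ell^p$ setting. The product $BW_jB$ follows the degree reduction in the zig-zag product [10].

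## 3. Approximation Bounds in $\ell^p$ Norms

We now show how much of (1.2) survives when dependence on the dimension is allowed.

**Theorem 3.1.** *Let $1\le p\le\infty$, and let $\kappa,\overline\kappa$ be positive integers. If $A\in\mathbb R^{n\times n}$ is $\overline\kappa$-banded, $\|A\|_p\le b$, and $\|A^{-1}\|_p\le1/a$, then (1.3) holds with $K=b/a$.*

The proof combines (1.2) with two classical techniques, whose proofs we include to keep track of constants. The first is the Combes–Thomas argument [12].

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, the submatrix of $A^{-1}$ with row nodes $V_1$ and column nodes $V_2$ has $\ell^p$ norm at most $(2/a)\exp\big(-d(V_1,V_2)/(3K\overline\kappa)\big)$.*

*Proof.* Let $\Psi$ be diagonal, with value $d(i,V_1)$ on $I_i$, and put $A(z):=e^{z\Psi}Ae^{-z\Psi}$. On the imaginary axis, $A(z)$ is an exponential sum with frequencies in $[-\overline\kappa,\overline\kappa]$ and norm at most $b$. Bernstein's inequality, applied to its scalar matrix coefficients, gives $\|A^{(j)}(0)\|_p\le b\overline\kappa^j$.

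For $\tau:=1/(3K\overline\kappa)$, it follows that
$$\|A(-\tau)-A\|_p\le b(e^{1/(3K)}-1)\le a/2.$$
Thus $\|A(-\tau)^{-1}\|_p\le2/a$. The claim follows from $A^{-1}=e^{\tau\Psi}A(-\tau)^{-1}e^{-\tau\Psi}$. ∎

The second is the change of density of Johnson and Jones [13]; see also [14].

**Lemma 3.3.** *Let $2\le p<\infty$, and let $T_1,T_2\in\mathbb R^{n\times n}$ be $\ell^p$ contractions. There is a positive diagonal matrix $W$ such that $\|WT_jW^{-1}\|_2\le2$ for $j=1,2$, and*
$$\|M\|_p\le\sqrt2\,n^{1/2-1/p}\|WMW^{-1}\|_2\quad\text{for every }M.$$

*Proof.* For $p=2$, take $W=I$. Otherwise let $r:=p/(p-2)$, the exponent conjugate to $p/2$. Let $T$ be an $\ell^p$ contraction and $w\ge0$ a vector. For a positive semidefinite matrix $Y=\sum_kf_kf_k^\top$, Hölder's inequality and (F1) give
$$\operatorname{tr}(T^\top\operatorname{diag}(w)TY)\le\|w\|_r\Big\|\sum_k|f_k|^2\Big\|_{p/2}=\max_{w'\ge0,\ \|w'\|_r\le\|w\|_r}\operatorname{tr}(\operatorname{diag}(w')Y).$$
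The minimax theorem, with $Y$ of trace one, yields a single such $w'$ with $T^\top\operatorname{diag}(w)T\preceq\operatorname{diag}(w')$.

Start from $w_0:=n^{-1/r}\mathbf 1$. Let $w_{i+1}$ be the sum of the two vectors obtained from $w_i$ for $T_1$ and $T_2$. Then $\|w_i\|_r\le2^i$. Put $W^2:=\operatorname{diag}(\sum_i4^{-i}w_i)$. By construction, $T_j^\top W^2T_j\preceq4W^2$. Finally,
$$n^{-1/(2r)}\|f\|_p\le\|Wf\|_2\le\sqrt2\|f\|_p,$$
and $1/(2r)=1/2-1/p$. ∎

*Proof of Theorem 3.1.* By transposition, assume $p\ge2$. Delete the blocks of $A^{-1}$ outside the band and apply Lemma 3.2 to each of the at most $n$ block rows. This gives
$$e_p(A,\kappa)\le(2/a)\,n^{1/p}e^{-\kappa/(3K\overline\kappa)}.$$

For $p<\infty$, also apply Lemma 3.3 to $A/b$ and $aA^{-1}$. The matrix $WAW^{-1}$ is $\overline\kappa$-banded, with singular values in $[a/2,2b]$. For this interval, the prefactor in (1.2) is at most $13/a$, and the base of the exponential is at most $e^{-1/(2K)}$. Conjugating the approximation back gives
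$$e_p(A,\kappa)\le\frac{13\sqrt2\,e^{1/4}}a\,n^{1/2-1/p}e^{-\kappa/(4K\overline\kappa)}.$$
The two estimates imply (1.3). ∎

## 4. Application to Bandwidth Selection

Theorem 3.1 prescribes a bandwidth that grows with the dimension when $p\notin\{1,2,\infty\}$. The matrices of Theorem 2.1 are too large to show that this rate of growth is necessary, so we use a second construction.

### 4.1. Settings

Consider all $1$-banded matrices of order at most $n$, over all finite metric spaces and partitions, with $\|A\|_p\le1$ and $\|A^{-1}\|_p\le K$. Let $\kappa_p^\star(n,K,\varepsilon)$ be the infimum of the integers $\kappa\ge0$ for which all of them satisfy $e_p(A,\kappa)\le\varepsilon K$.

We need one further published result.

**(F5)** (Garcia–Stichtenoth [15].) For every prime power $q$ and every $i\ge1$, there is a function field over $\mathbb F_{q^2}$ with genus at most $q^i$ and at least $(q-1)q^i$ rational places.

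### 4.2. Analytical Results

**Theorem 4.1.** *For every $p_0\in(2,\infty)$, there is a constant $C$ such that*
$$C^{-1}K\log\frac{n^{\theta(p)}}\varepsilon\le\kappa_p^\star(n,K,\varepsilon)\le CK\log\frac{n^{\theta(p)}}\varepsilon$$
*whenever $p\in[p_0',p_0]\cup\{1,\infty\}$, $C\le K\le\sqrt n$, and $1/n\le\varepsilon\le1/C$.*

The constants are uniform near $p=2$, so the theorem also identifies the rate at which the dimension dependence vanishes there.

The first lemma gives a sparse approximation to a projection whose rank is a power of the dimension. It uses the power-sum construction of limited independence [17]. The idea of replacing a product space by a code with a local test comes from [16].

**Lemma 4.2.** *There is $c_0=c_0(p_0)\ge1$ such that, for every $\varepsilon_0>0$, there are constants $C,\Delta$ with the following property. For every $N_0\ge C$, there are a group $H\cong\mathbb F_2^L$ of order $N\in[N_0^{1/C},N_0]$, a connected graph of degree at most $\Delta$ on a set $V$ with $|V|\le N^C$, and $N$ functions $\chi_f$ on the uniform probability space $X:=H\times V$ such that:*

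*(a) $\chi_f(y,v)=\psi_f(y)s_f(v)$, where the $\psi_f$ are the $N$ characters of $H$ and $s_f(v)\in\{\pm1\}$.*

*(b) $\|\sum_f\alpha_f\chi_f\|_{p_0}\le c_0(\sum_f\alpha_f^2)^{1/2}$ for all real coefficients $\alpha_f$.*

*(c) Let $P$ be the orthogonal projection onto the span of the $\chi_f$. There is a matrix $M$, $1$-banded for the blocks $H\times\{v\}$ and commuting with translations by $H$, such that $\|M-P\|_p\le\varepsilon_0$ for $2\le p\le p_0$.*

*Proof.* Fix an integer $k\ge p_0$, and put $c_0:=1+\sqrt{2k}$. Let $q$ be a large power of two, and take a function field from (F5). Select one rational place $\infty$ and a set $\mathcal P$ of $(q-2)q^i$ other rational places.

Let $\mathcal L_j$ be the space of functions with no pole except one of order at most $2jq^i$ at $\infty$. Riemann–Roch gives $\dim\mathcal L_1\ge q^i$ and $\dim\mathcal L_j\le2jq^i+1$. A nonzero element of $\mathcal L_j$, for $j\le2k$, vanishes on at most a fraction $4k/(q-2)$ of $\mathcal P$.

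Let $\mathcal G:=\mathcal L_1\times\dots\times\mathcal L_{2k}$. Write its character group additively as $H\times H'$, where $H$ is dual to $\mathcal L_1$. Put $V:=H'\times\mathcal P$. Then
$$q^{2q^i}\le N=|H|\le q^{6q^i},\qquad|V|\le N^{2k(4k+1)}.$$
Taking the largest $i$ with $q^{6q^i}\le N_0$ gives the required sizes.

Each $g\in\mathcal G$ defines a $\pm1$-valued character $e_g$ on $H\times H'$. Set
$$\Lambda:=\{(f,f^2,\dots,f^{2k}):f\in\mathcal L_1\}\subseteq\mathcal G,$$
and let the $\chi_f$ be the corresponding characters, taken constant in $\mathcal P$. This gives (a).

By the Vandermonde determinant, any set of at most $2k$ nonzero elements of $\Lambda$ is linearly independent over the function field, and hence over $\mathbb F_2$. The $\chi_f$ with $f\ne0$ are therefore $2k$-wise independent uniform signs. Since $\chi_0=1$, Khintchine's inequality gives (b), even with exponent $2k$. In particular, $\|P\|_{2k}\le c_0$.

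The same argument applies to $\Lambda_0:=\{(t,\dots,t^{2k}):t\in\mathbb F_{q^2}\}$. Thus, on the character group of $\mathbb F_{q^2}^{2k}$, the projection onto the frequencies in $\Lambda_0$ has $L^{2k}$ norm at most $c_0$, regardless of $q$.

For $\mathfrak p\in\mathcal P$, let $\operatorname{ev}_{\mathfrak p}:\mathcal G\to\mathbb F_{q^2}^{2k}$ be evaluation at $\mathfrak p$, and define
$$Q_{\mathfrak p}e_g:=\mathbf 1_{\Lambda_0}(\operatorname{ev}_{\mathfrak p}g)\,e_g.$$
Expanding $\mathbf 1_{\Lambda_0}$ in characters $\xi$ writes $Q_{\mathfrak p}$ as a combination of the at most $q^{4k}$ translations by $\xi\circ\operatorname{ev}_{\mathfrak p}$. For fixed $z\in H\times H'$, the function $\xi\mapsto(Q_{\mathfrak p}F)(z+\xi\circ\operatorname{ev}_{\mathfrak p})$ is the projection of $\xi\mapsto F(z+\xi\circ\operatorname{ev}_{\mathfrak p})$ onto the frequencies in $\Lambda_0$. Averaging $2k$th powers over $z$ gives $\|Q_{\mathfrak p}\|_{2k}\le c_0$.

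Let $B$ be a matrix on $\mathcal P$ satisfying the bound in (F3); it exists when $N_0$ is large in terms of $q$ and $D$. Define
$$M:=\Big(\bigoplus_{\mathfrak p\in\mathcal P}Q_{\mathfrak p}\Big)(I\otimes B).$$
Then $M$ commutes with translations, and $\|M-P\|_{2k}\le2c_0$.

On $e_g\otimes\mathbb R^{\mathcal P}$, the matrix $M$ acts as $D_gB$, where $D_g$ is diagonal with entries $\mathbf 1_{\Lambda_0}(\operatorname{ev}_{\mathfrak p}g)$. If $g\in\Lambda$, then $D_g=I$ and $P$ acts as $\mathbb E$. If $g\notin\Lambda$, then $P$ acts as zero, and some $g_j-g_1^j\in\mathcal L_j$ is nonzero. In that case, at most a fraction $4k/(q-2)$ of the diagonal entries of $D_g$ equal one. Consequently,
$$\|M-P\|_2\le\sqrt{4k/(q-2)}+2D^{-1/2}.$$
For sufficiently large fixed $q$ and $D$, interpolation gives the estimate in (c).

Each block row and block column of $M$ has at most $2Dq^{4k}$ nonzero blocks. Take the graph they define and add a path through all of $V$ to make it connected. ∎

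The next lemma builds a matrix whose inverse contains $P$, acting between two norms for which $P$ has no good approximation of small bandwidth. The counting argument is related to Ozawa's [5].

**Lemma 4.3.** *There is $C=C(p_0)$ such that, for $2\le p\le p_0$ and $n_0\ge C$, there is a $1$-banded matrix $A$ of order at most $n_0$, on a connected graph of degree at most $C$, with $\|A^{\pm1}\|_p\le C$ and*
$$e_p(A,\kappa)\ge1/C\quad\text{for }0\le\kappa\le C^{-1}\left(\tfrac12-\tfrac1p\right)\log n_0-C.$$

*Proof.* Put $\vartheta:=1/2-1/p$ and $C_1:=1+2c_0$. Apply Lemma 4.2 with $\varepsilon_0:=1/(48C_1^2)$. Choose subgroups $\{0\}=H_0\subset\dots\subset H_L=H$ with $|H_j|=2^j$, and define norms on $\mathbb R^X$ by
$$\|F\|_{(j)}:=\Big\|\Big(2^{-j}\sum_{y\in H_j}|F(\,\cdot+y)|^2\Big)^{1/2}\Big\|_p.$$
Jensen's inequality and a pointwise comparison give
$$\|F\|_2\le\|F\|_{(j)}\le\|F\|_{(0)}=\|F\|_p,\qquad\|F\|_{(j)}\le\sqrt2\|F\|_{(j+1)}.$$
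Thus $P$ has norm at most $c_0$ between any two of these norms. Since $M-P$ commutes with translations by $H$, (F1) shows that it has norm at most $\varepsilon_0$ in each $\|\cdot\|_{(j)}$.

Let $\mathcal E$ be the $\ell^p$ direct sum of these $L+1$ spaces, with $M$ and $P$ acting on each summand. All coordinates over $H\times\{v\}$ are assigned to node $v$. The cyclic shift
$$U(F_0,\dots,F_L):=(F_1,\dots,F_L,F_0)$$
is $0$-banded and has norm at most $\sqrt2$. Set
$$A_1:=I+M(U-I),\qquad A_0:=I+P(U-I).$$
Then $A_0^{-1}=I+P(U^{-1}-I)$, so $\|A_0^{\pm1}\|\le C_1$. Also $\|A_1-A_0\|\le3\varepsilon_0$. By (F4), $\|A_1^{\pm1}\|\le2C_1$ and $\|A_1^{-1}-A_0^{-1}\|\le1/8$. The component of $A_0^{-1}$ from summand $L$ to summand $0$ is $P$.

For an operator $S$ from summand $L$ to summand $0$, put
$$\Phi(S):=\frac1N\sum_f\langle\chi_f,S\chi_f\rangle.$$
Since $|\chi_f|=1$, we have $|\Phi(S)|\le\|S\|$ and $\Phi(P)=1$. The matrices $O_v:=N^{-1/2}[\chi_f(y,v)]_{y,f}$ are orthogonal by Lemma 4.2(a), and
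$$\Phi(S)=\frac1{N|V|}\sum_{v,v'}\operatorname{tr}(O_v^\top S_{vv'}O_{v'}).$$
Each block $S_{vv'}$ maps $L^2(H)$ to $L^p(H)$ with norm at most $\|S\|$. Its rows therefore have Euclidean length at most $N^{-\vartheta}\|S\|$. By Cauchy–Schwarz, each trace has modulus at most $N^{1-\vartheta}\|S\|$. For $\kappa$-banded $S$, this gives
$$|\Phi(S)|\le(\Delta+1)^\kappa N^{-\vartheta}\|S\|.$$

If a $\kappa$-banded operator is within $1/2$ of $A_1^{-1}$, its component $S$ satisfies $\|S\|\le3C_1$ and $|\Phi(S)|\ge3/8$. This is impossible when
$$8C_1(\Delta+1)^\kappa<N^\vartheta.\tag{4.1}$$

It remains to replace $\mathcal E$ by an $\ell^p$ space. The space $\mathcal E$ is isometric to an $\ell^p$ sum of Euclidean spaces, one for each $j$ and each $H_j$-orbit in $X$. Each has dimension at most $N$ and belongs to a single node. Map each into its own copy of $L^p(X)$, assigned to the same node, by sending an orthonormal basis to distinct functions $\chi_f$.

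The resulting map $J$ has norm at most $c_0$. Taking coefficients gives a left inverse $J^\dagger$ of norm at most one. Both maps preserve nodes. Define
$$A:=JA_1J^\dagger+I-JJ^\dagger.$$
Its inverse is $JA_1^{-1}J^\dagger+I-JJ^\dagger$, and $J^\dagger A^{-1}J=A_1^{-1}$. Hence $\|A^{\pm1}\|_p$ is bounded in terms of $p_0$, and $e_p(A,\kappa)\ge1/(2c_0)$ under (4.1).

The order of $A$ is at most $(L+1)|X|^2$, which is bounded by a fixed power of $N$. Taking $N_0$ to be a sufficiently small fixed power of $n_0$ completes the proof. ∎

Subdividing the edges introduces the dependence on the condition number.

**Lemma 4.4.** *Let $A$ be a $1$-banded matrix of order $n_0$ on a connected graph of degree at most $C$, with $\|A^{\pm1}\|_p\le C$. For every integer $t\ge1$, there is a $1$-banded matrix $A'$ of order at most $C'tn_0$ such that*
$$\|A'\|_p\le C',\qquad\|(A')^{-1}\|_p\le C't,\qquad e_p(A',t\kappa)\ge t\,e_p(A,\kappa)$$
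*for all $\kappa\ge0$. Here $C'\ge1$ depends only on $C$.*

*Proof.* Replace every edge by a path of length $t$. Introduce unknowns $x_i,z_{i,s}\in\mathbb R^{I_i}$ and, for $d(i,j)\le1$, unknowns $x_{ij,s}\in\mathbb R^{I_j}$, where $1\le s\le t$. With $x_{ij,0}:=x_j$ and $z_{i,0}:=0$, let $A'$ be the matrix of the system
$$x_{ij,s}-x_{ij,s-1}=y_{ij,s},\qquad z_{i,s}-z_{i,s-1}=y'_{i,s},\qquad\sum_jA[I_i,I_j]x_{ij,t}-z_{i,t}=y_i.$$
For $i\ne j$, place $x_{ij,s}$ and $y_{ij,s}$ at distance $s$ from $j$ on the path to $i$. Place every other variable at the original node that indexes it. Then $A'$ is $1$-banded, with the stated order and norm.

Eliminating the differences gives
$$(Ax)_i=y_i+\sum_sy'_{i,s}-\sum_jA[I_i,I_j]\sum_sy_{ij,s}.$$
For a right-hand side of norm one, Hölder's inequality yields $\|x\|_p=O(t^{1/p'})$. The other unknowns consist of $O(t)$ copies of $x$, plus partial sums of length at most $t$. Their norm is $O(t^{1/p}\|x\|_p+t)=O(t)$. This bounds the inverse.

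Finally, take $y'_{i,s}=t^{-1/p}f_i$, with all other right-hand sides zero, and read the output $t^{-1/p'}\sum_sx_{ii,s}$. The output is $tA^{-1}f$. The input and output maps are node-preserving contractions, and distances between original nodes have been multiplied by $t$. A $t\kappa$-banded approximation of $(A')^{-1}$ therefore gives a $\kappa$-banded approximation of $tA^{-1}$ with no larger error. ∎

*Proof of Theorem 4.1.* Theorem 3.1 gives
$$\kappa_p^\star\le\big\lceil4K\log(24n^{\theta(p)}/\varepsilon)\big\rceil,$$
which proves the upper bound.

For the lower bound, first take $A=\frac12(I-\rho S)$ on a path with $n$ nodes, where $S$ is the lower shift and $\rho=1-2/K\ge e^{-4/K}$. Then $\|A\|_p\le1$, $\|A^{-1}\|_p\le K$, and $A^{-1}[i,j]=2\rho^{i-j}$ for $i\ge j$.

Let $\kappa=\lfloor(K/8)\log(1/\varepsilon)\rfloor$. Our parameter range ensures $\kappa+2K\le n$. Thus $A^{-1}$ has a $\lfloor K\rfloor\times\lfloor K\rfloor$ submatrix outside the band whose entries are at least $2\rho^{\kappa+2K}$. Testing it on the constant vector gives
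$$e_p(A,\kappa)\ge Ke^{-8}\sqrt\varepsilon>\varepsilon K$$
for $\varepsilon<e^{-16}$. Consequently,
$$\kappa_p^\star\ge(K/8)\log(1/\varepsilon)\ge K.\tag{4.2}$$
This settles $p\in\{1,2,\infty\}$.

By transposition, it remains to treat $2<p\le p_0$. Apply Lemma 4.3 with $n_0=\sqrt n$, and then Lemma 4.4 with $t=\lfloor K/(C')^2\rfloor$. The matrix $A'/C'$ has order at most $n$, norm at most one, and inverse norm at most $K$. Its approximation error is at least a fixed multiple of $K$ for bandwidths up to $t$ times the threshold in Lemma 4.3. For $\varepsilon$ below that multiple, and since $\theta(p)\le1/2-1/p$, we obtain
$$\kappa_p^\star\ge cK\theta(p)\log n-C''K,$$
where $c,C''>0$ depend only on $p_0$. By (4.2), it follows that $(1+C'')\kappa_p^\star\ge cK\theta(p)\log n$. Combining this with the first inequality in (4.2) proves the lower bound. ∎

## 5. Conclusions and Future Work

Exponential decay of off-diagonal blocks extends from the spectral norm to every $\ell^p$ norm. Dimension-free banded approximation over arbitrary metric spaces extends only to $p=1$ and $p=\infty$. For the remaining exponents it fails even for sparse, well-conditioned positive definite matrices. For block matrices, in the range of Theorem 4.1, the additional bandwidth required has order $K\theta(p)\log n$.

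Two questions remain open here. The examples in Theorem 4.1 are nonsymmetric and have blocks of growing size, and we do not know whether the same logarithmic growth occurs for scalar positive definite matrices of bounded degree. Also, our lower-bound constants deteriorate as $p$ approaches $1$ or $\infty$, so we have not shown that $\theta(p)$ gives the correct rate near those endpoints.
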